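# The Complexity of MCMC-Free Bayesian Smoothing with Chinese Restaurant Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Chinese restaurant process prior can tie the intensities of $n$ pixels observed in Gaussian noise of known variance $\sigma^2$. The posterior is then a sum over all partitions of the pixels. Suppose that the tied blocks receive independent normal values and that the hyperparameters lie in a fixed compact set. We give a deterministic algorithm that finds the marginal likelihood to relative error $\epsilon$, and all posterior means, variances and tie probabilities to error $\epsilon$. Its running time is polynomial in $n$, $1/\epsilon$ and $\exp(\max_i x_i^2/\sigma^2)$, hence polynomial for observations of size $O(\sigma\sqrt{\log n})$. Unless P = NP, the dependence on $1/\epsilon$ cannot be made polylogarithmic. We then require tied pixels to be connected, a restriction that Li and Ghosal use on small groups to save time. On 2-dimensional (2D) and 3-dimensional (3D) grids, with fixed hyperparameters and data in the same range, it becomes NP-hard to approximate the marginal likelihood even within a factor $\exp(n^c)$, for some $c>0$. This hardness also holds for their prior on the block values.

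**Keywords:** Chinese restaurant process, MCMC-free computation, deterministic approximation, connected partitions

## 1 Introduction

A noisy image is an array of unknown intensities plus random errors, and much of its structure lies in which intensities are equal. White and Ghosal (2011) modeled such ties by a Chinese restaurant process (CRP). Li and Ghosal (2014) developed this approach for Gaussian noise. They split the image recursively into parent-child groups and compute the posterior in each group by summing over its tie configurations, without Markov chain Monte Carlo (MCMC).

The obstacle is the number of configurations. Four children have 15 and eight children have 4140. Li and Ghosal discard the diagonal ties, which leaves 12 and 958, and their 3D reconstructions still take hours. This raises two questions about a group of $n$ pixels, which may be the whole image. Can the posterior be computed deterministically in time polynomial in $n$? Does discarding the diagonal ties help?

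With independent normal values on the blocks, the first question concerns the Dirichlet process mixture of normals (Antoniak, 1974; Lo, 1984), usually fitted by MCMC since Escobar (1994). The best general exact method that we know is the subset convolution of Kohonen and Corander (2013), which takes $O(n^32^n)$ operations. Dahl (2009) finds the modal partition efficiently for scalar data, but not posterior probabilities. Lin et al. (2009) compute exact marginal likelihoods for discrete mixtures of fixed dimension. Barvinok (2026) approximates Gaussian integrals deterministically when the terms in the exponent have small Lipschitz constants. We know of no earlier deterministic polynomial-time approximation of the Dirichlet process mixture posterior.

Theorem 1 gives one, for hyperparameters in a fixed compact set and any data lying within $O(\sqrt{\log n})$ noise standard deviations of the prior mean. No separation of the clusters is needed, and the model need not be true. Theorem 2 shows that polynomially many correct digits are out of reach unless P = NP.

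The proof of Theorem 1 uses the gamma process representation of Ferguson (1973), the likelihood duality of Lindsay (1983), and moment matching as in Ghosal and van der Vaart (2001). These lead to an integral in $O(\log n)$ variables; Polyanskiy and Wu (2020) found the same effective dimension for the nonparametric maximum likelihood estimator. A grid in that many variables has $n^{O(\log n)}$ points. We instead integrate by parts, as is done in the holonomic gradient method (Hayakawa and Takemura, 2014) and in creative telescoping (Bostan et al., 2013). The main new step is a representation of the posterior for which the resulting recursion closes on polynomially many moments.

The answer to the second question is the opposite of what small groups suggest. Theorem 3 shows that restricting ties to connected sets makes the problem NP-hard on images covered by Theorem 1. Related hardness results concern optimization with connectivity constraints (Vicente et al., 2008) and uniform sampling of connected partitions of planar graphs (Najt et al., 2019). Like Vicente et al., we reduce from a Steiner tree problem. Here the graph is the regular grid, the prior is fixed and the contrast is only $O(\sqrt{\log n})$, so all competing configurations have to be counted.

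Section 2 describes the model and gives the results for unrestricted ties. Section 3 treats connected ties in 2D and 3D images. The Appendix contains the proofs of the theorems, followed by two lemmas.

## 2 Bayesian model for a group of pixels

We observe independent $x_i\sim N(\mu_i,\sigma^2)$, $i=1,\ldots,n$, with $\sigma$ known, and rescale so that $\sigma=1$. Let $\varphi$ be the standard normal density. Inputs are rational numbers, and time is counted in bit operations.

### 2.1 Prior distributions

A configuration $\mathcal C$ is a partition of the pixels into blocks, and $\mu_i$ is constant on each block. For a block $B$, write $b=|B|$ and $S_B=\sum_{i\in B}x_i$. The CRP with parameter $M$ is
$$
\mathrm P(\mathcal C)=\frac1{(M)_n}\prod_{B\in\mathcal C}M(b-1)!,\qquad (M)_n=M(M+1)\cdots(M+n-1).
$$
We consider two priors on the intensities given $\mathcal C$.

* **Prior I.** The block values are independent with law $G_0=N(0,\tau^2)$. This gives the Dirichlet process mixture.
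* **Prior II** (Li and Ghosal, 2014). The vector of deviations from the group mean is $N(\mathbf 0,\tau^2\mathbf I)$, conditioned on the ties and on having sum zero. The likelihood is conditioned on the group total, and the group mean is set to $\bar x$.

### 2.2 Posterior distributions

By conjugacy, $\mathrm P(\mathcal C\mid\mathbf x)$ is proportional to
$$
\mathrm{wt}(\mathcal C)=\prod_{B\in\mathcal C}M(b-1)!\,m_B,\tag{1}
$$
where, under Priors I and II respectively,
$$
m_B=\frac{1}{\sqrt{1+b\tau^2}}\exp\Big\{\frac{S_B^2}{2(b+\tau^{-2})}\Big\},\qquad
m_B=\frac{1}{\sqrt{1+\tau^2}}\exp\Big\{\frac{\tau^2S_B^2}{2(1+\tau^2)b}\Big\}.\tag{2}
$$
The marginal likelihood $p(\mathbf x)$ is $\sum_{\mathcal C}\mathrm{wt}(\mathcal C)/(M)_n$ times an explicit factor, which is $\prod_i\varphi(x_i)$ under Prior I. Given $\mathcal C$, the posterior mean on $B$ is $S_B/(b+\tau^{-2})$ under Prior I, and $(\bar x+\tau^2S_B/b)/(1+\tau^2)$ under Prior II.

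### 2.3 Computation of the posterior

**Theorem 1.** *Fix $\kappa\ge1$. Under Prior I with $M,\tau\in[1/\kappa,\kappa]$, there is a deterministic algorithm that, for any $\mathbf x$ and $0<\epsilon<1/2$, computes*

*(a) $p(\mathbf x)$ within a factor $1\pm\epsilon$;*

*(b) $\mathrm E(\mu_i\mid\mathbf x)$, $\mathrm{Var}(\mu_i\mid\mathbf x)$ and $\mathrm P(\mu_i=\mu_j\mid\mathbf x)$ within $\epsilon$, for all $i$ and $j$.*

*Its running time is polynomial in $n$, $1/\epsilon$, $\exp(\max_ix_i^2)$ and the length of the input. Given random bits, within the same time bound and without running a Markov chain, it also*

*(c) draws a configuration whose law is within total variation distance $\epsilon$ of the posterior.*

The time is polynomial in $n$ and $1/\epsilon$ whenever $\max_i|x_i|=O(\sqrt{\log n})$. This holds with probability tending to one if the true intensities are bounded, or have uniformly sub-Gaussian tails. In particular, it holds for data drawn from the model.

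Three facts drive the proof. Put $L\asymp\log(n/\epsilon)+\max_ix_i^2$.

First, the posterior can be represented by $O(L)$ exchangeable atoms, each having a weight and a location. Symmetry reduces the number of relevant monomials in these variables from $L^{O(L)}$ to $e^{O(L)}$.

Second, the likelihood depends essentially on $m=O(L)$ linear functions of the atoms. By total positivity, the $l$th of them has size about $\exp(-cl^2/L)$. It therefore enters the log-likelihood with degree only $O\{(m/l)^2\}$, and the product of these degrees is again $e^{O(L)}$.

Third, Lemma 2 integrates the exponential of a polynomial in time polynomial in these counts and in the supremum of that polynomial.

### 2.4 Estimation of parameters and limits on precision

Li and Ghosal choose $(M,\tau)$ by maximizing the marginal likelihood. Under Prior I, differentiation shows that $\log p(\mathbf x)$ is Lipschitz on $[1/\kappa,\kappa]^2$ with constant $O\{n(1+\max_ix_i^2)\}$. Applying Theorem 1 on a grid therefore gives parameters within $\epsilon$ of the global maximum of $\log p(\mathbf x)$ on this square, in time of the same form.

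The next result shows that approximation is necessary.

**Theorem 2.** *Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $p(\mathbf x)$ under Prior I within a factor $1\pm\epsilon$ in time polynomial in $\log(1/\epsilon)$ and the length of the input. This holds even when $\tau=1$, $M\in[1,2]$ and $|x_i|\le1$ for all $i$.*

Theorem 1 is a complexity result. The degree of its polynomial is very large, and we do not propose the algorithm for practical use. We do not prove a polynomial bound for data of unrestricted range, for vector-valued intensities, or for Prior II with unrestricted ties.

## 3 Connected ties in 2D and 3D images

Now let the pixels form a square ($d=2$) or a cube ($d=3$), and call two pixels adjacent if they share a face. A configuration is *connected* if all its blocks are connected. Groups of side two have 12 and 958 connected configurations, the numbers retained by Li and Ghosal. As in their 3D model, we restrict the CRP to these configurations and divide by a single normalizing constant. The posterior is then proportional to (1) on connected configurations.

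**Theorem 3.** *Fix $d\in\{2,3\}$, rational $M,\tau>0$, and either Prior I or Prior II, restricted to connected configurations. There are $c,C>0$ such that the following hold for $n$-pixel images with observed values in $\{0,a/2,a\}$, where $0<a\le C\sqrt{\log n}$.*

*(a) Approximating the marginal likelihood within a factor $\exp(n^c)$ is NP-hard.*

*(b) Computing all posterior means within $n^{-c}$ is NP-hard.*

*(c) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm draws a configuration within total variation distance $1/3$ of the posterior.*

Under Prior I, Theorem 1 solves all three problems on these same images once disconnected blocks are allowed. Thus deleting terms from the sum makes it intractable. The reason is that the factorials in (1) reward a tie between distant objects of equal intensity. If blocks must be connected, that tie needs a corridor through the background, and the posterior concentrates on the shortest networks of corridors.

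## References

Antoniak, C. E. (1974). "Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems." *Annals of Statistics*, 2: 1152–1174.

Barvinok, A. (2026). "Computing Gaussian and exponential integrals in $\mathbb R^n$." arXiv:2606.23556.

Bostan, A., Lairez, P., and Salvy, B. (2013). "Creative telescoping for rational functions using the Griffiths–Dwork method." In *Proceedings of ISSAC*, 93–100.

Dahl, D. (2009). "Modal clustering in a class of product partition models." *Bayesian Analysis*, 4: 243–264.

Escobar, M. D. (1994). "Estimating normal means with a Dirichlet process prior." *Journal of the American Statistical Association*, 89: 268–277.

Ferguson, T. S. (1973). "A Bayesian analysis of some nonparametric problems." *Annals of Statistics*, 1: 209–230.

Gantmacher, F. R. and Krein, M. G. (2002). *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*. AMS Chelsea.

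Garey, M. R. and Johnson, D. S. (1977). "The rectilinear Steiner tree problem is NP-complete." *SIAM Journal on Applied Mathematics*, 32: 826–834.

— (1979). *Computers and Intractability*. Freeman.

Ghosal, S. and van der Vaart, A. W. (2001). "Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities." *Annals of Statistics*, 29: 1233–1263.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hanan, M. (1966). "On Steiner's problem with rectilinear distance." *SIAM Journal on Applied Mathematics*, 14: 255–265.

Harish-Chandra (1957). "Differential operators on a semisimple Lie algebra." *American Journal of Mathematics*, 79: 87–120.

Hayakawa, J. and Takemura, A. (2014). "Estimation of exponential-polynomial distribution by holonomic gradient descent." arXiv:1403.7852.

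Kohonen, J. and Corander, J. (2013). "Computing exact clustering posteriors with subset convolution." arXiv:1310.1034.

Li, M. and Ghosal, S. (2014). "Bayesian multiscale smoothing of Gaussian noised images." *Bayesian Analysis*, 9: 733–758.

Lin, S., Sturmfels, B., and Xu, Z. (2009). "Marginal likelihood integrals for mixtures of independence models." *Journal of Machine Learning Research*, 10: 1611–1631.

Lindsay, B. G. (1983). "The geometry of mixture likelihoods: a general theory." *Annals of Statistics*, 11: 86–94.

Lo, A. Y. (1984). "On a class of Bayesian nonparametric estimates: I. Density estimates." *Annals of Statistics*, 12: 351–357.

Najt, E., DeFord, D., and Solomon, J. (2019). "Complexity and geometry of sampling connected graph partitions." arXiv:1908.08881.

Polyanskiy, Y. and Wu, Y. (2020). "Self-regularizing property of nonparametric maximum likelihood estimator in mixture models." arXiv:2008.08244.

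Vicente, S., Kolmogorov, V., and Rother, C. (2008). "Graph cut based image segmentation with connectivity priors." In *Proceedings of CVPR*.

White, J. T. and Ghosal, S. (2011). "Bayesian smoothing of photon-limited images with applications in astronomy." *Journal of the Royal Statistical Society, Series B*, 73: 579–599.

Wilkinson, J. H. (1961). "Error analysis of direct methods of matrix inversion." *Journal of the ACM*, 8: 281–330.

## Appendix

### Proof of Theorem 1

We may assume $n\ge3$. Let
$$
L=\lceil L_0+2\log(n/\epsilon)+\max_ix_i^2\rceil ,
$$
where $L_0$ is a large constant. Then $n\le e^{L/2}$, $e^{-L/2}\le\epsilon$ and $|x_i|\le\sqrt L$. Implied constants depend only on $\kappa$, and on the constant $A$ once it is introduced. Cutoffs such as $e^{-3L}$ are rounded to rationals. We prove the time bound $e^{O(L)}$, omitting a factor polynomial in the input length.

Put $\varphi_i(\theta)=\varphi(x_i-\theta)$ and $R=4\lceil\sqrt L\rceil$. On $[-R,R]$ we have $\varphi_i\ge e^{-19L}$ and $|(\log\varphi_i)'|\le6\sqrt L$. For each fixed $C$, truncating the exponential series gives a polynomial of degree $O(L)$ that approximates $\varphi_i$ on this interval with relative error $e^{-CL}$.

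**Step 1: representation by atoms.** Let $w_\pm=e^{\pm3L}$ and $\Omega=[w_-,w_+]\times[-R,R]$. On $\Omega$, let $\nu(dw,d\theta)=Mw^{-1}dw\,G_0(d\theta)$, so that $\nu(\Omega)\le6ML$. For $H=\sum_{a=1}^Kw_a\delta_{\theta_a}$, define
$$
|H|=\sum_aw_a,\qquad\lambda_i(H)=\sum_aw_a\varphi_i(\theta_a),\qquad\mathcal L(H)=e^{-|H|}\prod_i\lambda_i(H).
$$
Put $Z_K=\int_{\Omega^K}\mathcal L\,d\nu^K/K!$ and $Z=\sum_{K\ge1}Z_K$.

Expand the product over $i$. This gives a probability measure $\mathrm P^*$ on $K$, the atoms and labels $c_1,\ldots,c_n\in\{1,\ldots,K\}$, with density
$$
\frac1{Z\,K!}\,e^{-|H|}\prod_iw_{c_i}\varphi_i(\theta_{c_i}).
$$
The labels define a configuration, and we put $\mu_i=\theta_{c_i}$.

Integrating out the unlabeled atoms gives the factor $e^{\bar\nu}$, where $\bar\nu=\int e^{-w}d\nu$. An atom carrying a block $B$ contributes $M\gamma_b\prod_{i\in B}\varphi_i(\theta)\,G_0(d\theta)$ on $[-R,R]$, where
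$$
\gamma_b=\int_{w_-}^{w_+}w^{b-1}e^{-w}dw=(b-1)!\,\{1-O(e^{-3L})\}.
$$
The posterior of a block value is normal with mean in $[-\sqrt L,\sqrt L]$ and variance at most one. It has mass at most $2e^{-9L/2}$ outside $[-R,R]$. Hence
$$
Z=e^{\bar\nu}(M)_n\,p(\mathbf x)\{1+O(e^{-2L})\},\tag{3}
$$
and the $\mathrm P^*$-law of $(\mathcal C,\boldsymbol\mu)$ is within $O(e^{-2L})$ of the posterior in total variation. By the Cauchy–Schwarz inequality, the first two moments of $\mu_i$ differ by $O(Le^{-L})$.

Given the configuration, a labeled atom has mean weight $\gamma_{b+1}/\gamma_b\le2b$. The unlabeled atoms have mean total weight at most $M$. Markov's inequality gives
$$
\mathrm P^*(|H|>w_+/2)=O(e^{-2L}).\tag{4}
$$

**Step 2: the number of atoms.** Choose $k=O(L)$ such that every $\varphi_i$ is within relative error $e^{-3L}$ of a polynomial of degree less than $k$. If two positive measures on $[-R,R]$ have the same moments of orders $0,\ldots,k-1$, their values of $\mathcal L$ differ by a factor of at most 2.

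Let $K>k$, and let $H$ have distinct locations and $|H|\le w_+/2$. Among nonnegative weights $w'$ on these locations with the same $k$ moments as $H$, minimize $\sum_aw_a'/w_a$. Some minimizer is a vertex of this polytope, and so is supported in a set $S$ of $k$ indices.

Put $w_a''=w_a'+w_-\in[w_-,w_+]$ for $a\in S$, and let $H''$ be the resulting measure with $k$ atoms. Since $w$ itself is feasible, $\sum_{a\in S}w_a''/w_a\le2K$. Thus $\prod_{a\in S}w_a''/w_a\le e^{2K}$, and
$$
\mathcal L(H)\prod_{a\in S}w_a^{-1}\le3e^{2K}\mathcal L(H'')\prod_{a\in S}(w_a'')^{-1}.
$$
Fix $S$, all locations, and the weights outside $S$. The Vandermonde matrix on $S$ is invertible, so $w_S\mapsto w_S''$ is a translation. Change variables and sum over the $\binom Kk$ choices of $S$. The part of $Z_K$ with $|H|\le w_+/2$ is then at most
$$
3e^{2K}\,\frac{\nu(\Omega)^{K-k}}{(K-k)!}\,Z_k .
$$
Together with (4), this gives $K_0=O(L)$, with $K_0\ge k$, such that
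$$
\mathrm P^*(K>K_0)=O(e^{-2L}).\tag{5}
$$

**Step 3: normalizing the likelihood.** Take a grid $\Theta\subset[-R,R]$ of spacing $e^{-3L}$. Choose rationals $\bar\varphi_{i\theta}$ such that $\varphi_i(\theta')\le\bar\varphi_{i\theta}\le(1+1/n)\varphi_i(\theta')$ for all $\theta'$ within one grid step of $\theta$. In particular $\bar\varphi_{i\theta}<1$.

Let $u^*$ maximize $\sum_i\log u_i$ subject to $\sum_iu_i\bar\varphi_{i\theta}\le1$ for all $\theta\in\Theta$. The optimality conditions give $v_\theta\ge0$ with
$$
1/u_i^*=\sum_\theta v_\theta\bar\varphi_{i\theta},\qquad\sum_\theta v_\theta=n.
$$
So $1/n\le u_i^*\le3$. The ellipsoid method for concave maximization (Grötschel et al., 1988) finds, in time $e^{O(L)}$, a feasible $u\in[1/(2n),3]^n$ whose objective is within 1 of the maximum. Define
$$
t_i(H)=u_i\lambda_i(H),\qquad\hat{\mathcal L}=e^{-n}\prod_iu_i^{-1},\qquad\ell(H)=\frac{\mathcal L(H)}{\hat{\mathcal L}}=e^{n-|H|}\prod_it_i(H).
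$$
Feasibility gives $\sum_it_i(H)\le|H|$. With $\psi(t)=t-1-\log t\ge0$, it follows that
$$
\ell(H)\le\exp\Big\{-\sum_i\psi(t_i(H))\Big\}\le1.\tag{6}
$$

The measure $\hat H=\sum_\theta v_\theta\delta_\theta$ has $\ell(\hat H)\ge e^{-2}$. By Carathéodory's theorem, some measure with $k$ atoms $(\hat w_a,\hat\theta_a)$, possibly of zero weight, has the same $k$ moments. On the set
$$
w_a\in[\hat w_a+w_-,\hat w_a+2w_-],\qquad|\theta_a-\hat\theta_a|\le w_-,\qquad|\theta_a|\le R,
$$
the function $\ell$ is bounded below by a positive constant. Each atom ranges over a set of $\nu$-measure at least $e^{-O(L)}$. Therefore
$$
Z/\hat{\mathcal L}\ge e^{-O(L^2)}.\tag{7}
$$

**Step 4: integrating the likelihood.** Fix a constant $A$. Let $H_0$ be a list of rational atoms in $\Omega$, and let $r\ge0$ be such that adding $r$ atoms gives between 1 and $K_0$ in all. We claim that
$$
J(H_0,r)=\int_{\Omega^r}\ell(H_0+H)\,d\nu^r
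\quad\text{is computable in time }e^{O(L)}\text{ with error }O(e^{-2L})J+e^{-AL^2}.\tag{8}
$$

*Coordinates.* Let $H$ have between 1 and $K_0$ atoms in $\Omega$. Then $|H|\le e^{4L}$ and $t_i(H)\ge e^{-23L}$. Take $m$, $U$, $g_l$ and $c$ from Lemma 1, and put
$$
y_l(H)=\sum_aw_ag_l(\theta_a),\qquad T_i(y)=\sum_{l=1}^mU_{il}y_l .
$$
Then $|T_i(y(H))-t_i(H)|\le e^{-27L}$.

Let $\Lambda=(A+1)L^2$, and call $H$ *typical* if $\sum_i\psi(t_i(H))\le\Lambda$. A typical $H$ has $t_i\le2\Lambda+2$ for all $i$. In the notation of Lemma 1, $w_a\omega(\theta_a)\le\max_it_i$ for each atom. Thus, for a suitable constant $C_1$,
$$
|y_l(H)|\le h_l/2,\qquad h_l=\exp(C_1\log^2L-cl^2/L).
$$

*Cells.* Put $s_l=\max\{1,cl^2/(2L)\}$. Cut $[-h_l,h_l]$ into $\lceil8mh_le^{s_l}\rceil$ equal intervals, each of half-length at most $e^{-s_l}/(8m)$. There is only one interval when $l>L^{3/4}$. Hence the box $\prod_l[-h_l,h_l]$ is cut into at most $\exp\{O(L^{3/4}\log^2L)\}$ cells.

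For a cell with center $y^0$, let $I=\{i:T_i(y^0)<1/2\}$. Keep the cell if $|I|\le30\Lambda$ and $T_i(y^0)\ge-1/4$ for all $i$. On the complex polydisc $\max_l|y_l-y_l^0|\le1/(8m)$, each $T_i$ differs from $T_i(y^0)$ by at most $1/8$. For a kept cell, the functions
$$
F(y)=\sum_{i\notin I}\log T_i(y),\qquad Q_0(y)=\prod_{i\in I}T_i(y)
$$
are therefore holomorphic on this polydisc, with $|F-F(y^0)|\le n$ and $|Q_0|\le1$.

If a holomorphic function is bounded by 1 on the polydisc, its Taylor term with multi-index $\alpha$ is at most $e^{-\langle s,\alpha\rangle}$ on the cell. Dropping the terms with $\langle s,\alpha\rangle>E$ changes it there by at most
$$
e^{-E/2}\prod_l(1-e^{-s_l/2})^{-1}\le e^{m-E/2}.
$$
Truncate $F$ at $E_1=2m+10L$, rounding its constant term, and truncate $Q_0$ at $E_2=2m+64\Lambda$. We obtain rational polynomials $\tilde F$ and $Q$ such that, on the cell,
$$
|\tilde F-F|\le e^{-4L},\qquad|Q-Q_0|\le e^{-32\Lambda}.\tag{9}
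$$

*Approximation.* Let $\rho=\min(h_m/2,e^{-27L}/m)$ and $\delta=\rho e^{-L}$. Both are at least $e^{-O(L)}$. With $\varphi_\delta$ the $N(\mathbf0,\delta^2\mathbf I_m)$ density, define
$$
\tilde\ell(H)=e^{n-|H|}\sum_{\text{kept cells }\Delta}\int_\Delta Q(y)\,e^{\tilde F(y)}\varphi_\delta(y-y(H))\,dy .
$$
Call $y$ *near* if $\|y-y(H)\|_\infty\le\rho$. The remaining $y$ have Gaussian mass at most $2m\exp(-e^{2L}/2)$. Since $e^n|Q|e^{\tilde F}\le\exp(e^L)$ on every kept cell, they contribute $O(e^{-\Lambda})$.

For near $y$ we have $T_i(y)=t_i(H)\{1+O(e^{-4L})\}$. If such a $y$ lies in a kept cell, then
$$
e^{n-|H|}e^{F(y)}\le2e^{\,n-\sum_it_i}\prod_{i\notin I}t_i\le2e^{|I|}\le2e^{30\Lambda}.
$$
By (9), it follows that
$$
e^{n-|H|}Q(y)e^{\tilde F(y)}=\ell(H)\{1+O(e^{-2L})\}+O(e^{-2\Lambda}).
$$

If $H$ is typical, every near $y$ lies in the box, and its cell is kept. Indeed, $T_i(y^0)\ge T_i(y)-1/8>-1/4$, and $i\in I$ implies $t_i\le3/4$ and hence $\psi(t_i)>1/30$. If $H$ is not typical, (6) gives $\ell(H)\le e^{-\Lambda}$, and then $\tilde\ell(H)=O(e^{-\Lambda})$ as well. In both cases,
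$$
|\tilde\ell(H)-\ell(H)|\le O(e^{-2L})\,\ell(H)+O(e^{-\Lambda}).
$$
As $\nu(\Omega)^r\le e^{O(L\log L)}$, it suffices for (8) to integrate $\tilde\ell$.

*Integration.* Up to an explicit constant, a kept cell $\Delta$ contributes
$$
\int_{\Omega^r\times\Delta}Q\,e^P\prod_a\frac{dw_a\,d\theta_a}{w_a}\,dy,
$$
where
$$
P=\tilde F(y)-\sum_a\Big(w_a+\frac{\theta_a^2}{2\tau^2}\Big)-\frac1{2\delta^2}\sum_l\Big\{y_l-y_l(H_0)-\sum_aw_ag_l(\theta_a)\Big\}^2 .
$$
The polynomial $P$ is symmetric in the $r$ atoms, and $|P|\le e^{O(L)}$ on the domain.

Let $k'=O(L)$ be a positive bound on the degrees of the $g_l$. Apply Lemma 2 with the integers $4$ for each $w_a$, $4k'$ for each $\theta_a$, and $d_l=\max(4,\lceil E_1/s_l\rceil)$ for $y_l$. Then $\deg P\le1$ and $\deg Q\le E_2/E_1=O(L)$, so we may take $E=O(L)$ in that lemma.

The number of monomials of degree at most $E$, up to permutations of the atoms, is at most $e^E\sum e^{-\deg}$, where the sum runs over all such classes of any degree. The sum factors into a part for $y$ and a part for the atoms. Since $d_l\le C(m/l)^2$, the first part is
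$$
\prod_{l=1}^m(1-e^{-1/d_l})^{-1}\le\prod_{l=1}^m(1+d_l)\le(2C)^m\Big(\frac{m^m}{m!}\Big)^2=e^{O(L)}.
$$
The second part is a sum over multisets of $r$ exponent pairs $(i,j)$. Their generating function bounds it by
$$
2^r\prod_{i,j\ge0}\Big(1-\tfrac12e^{-i/4-j/(4k')}\Big)^{-1}\le2^r\exp\Big\{\sum_{i,j\ge0}e^{-i/4-j/(4k')}\Big\}=e^{O(L)}.
$$
The first bound also shows that $\tilde F$ and $Q$ have $e^{O(L)}$ terms, so truncated power series arithmetic computes them in that time. Lemma 2 now evaluates each integral to $e^{O(L)}$ binary places in time $e^{O(L)}$. This proves (8).

**Step 5: the outputs.** Take $A$ large compared with the constant in (7).

For (a), compute $\sum_{K=1}^{K_0}J(\emptyset,K)/K!$. By (5), (7) and (8), this gives $Z/\hat{\mathcal L}$ with relative error $O(e^{-2L})$. Compute $\bar\nu$ by one-dimensional quadrature and use (3).

For (b) and (c), cut $\Omega$ into $e^{O(L)}$ rectangles with sides at most $e^{-8L}$. Moving up to $K_0$ atoms to corners of their rectangles changes the density of $\mathrm P^*$ with respect to $\nu^K$ by a factor $1+O(e^{-4L})$.

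Let $S=\{i\}$ or $S=\{i,j\}$, let $f(\theta)\in\{1,\theta,\theta^2\}$, and let $\mathcal L^S$ be $\mathcal L$ with the factors $\lambda_h$, $h\in S$, omitted. By symmetry,
$$
\mathrm E^*\big[f(\mu_i)\,1\{S\text{ lies in one block}\}\big]=\frac1Z\sum_K\frac1{(K-1)!}\int f(\theta_1)\prod_{h\in S}\{w_1\varphi_h(\theta_1)\}\,\mathcal L^S(H)\,d\nu^K .
$$
Restrict the sum to $K\le K_0$ and sum over the rectangle containing the first atom. Integrate the other atoms by applying Steps 3 and 4 to the reduced data, with the same $L$ and $K_0$.

The normalizer $\hat{\mathcal L}^S$ of the reduced data is at most $e^{O(L)}\hat{\mathcal L}$. To see this, let $\hat H^S$ be its measure from Step 3, which has mass at least one. Then $\hat{\mathcal L}^S\le e^2\mathcal L^S(\hat H^S)$, $\lambda_h(\hat H^S)\ge e^{-19L}$, and $\mathcal L(\hat H^S)\le\hat{\mathcal L}$. The additive errors in (8) are thus negligible by (7). Including the error from Step 1, the quantities in (b) are obtained within $O(L^2e^{-L})\le\epsilon$.

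For (c), choose $K\le K_0$ and then the rectangles of the atoms one at a time. These choices form a tree of depth at most $K_0+1$ with $e^{O(L^2)}$ nodes. Let $W(v)$ be the integral of $\ell/K!$ over all completions of the node $v$. By (8), we can compute $\tilde W(v)\ge0$ with error $O(e^{-2L})W(v)+e^{-AL^2/2}$.

Move to a child with probability proportional to $\tilde W$. The total variation error at a node $v$ is at most $\sum_{v'}|\tilde W(v')-W(v')|/W(v)$, summed over its children $v'$. Averaging under the exact law and summing over levels bounds the total error by
$$
\sum_v|\tilde W(v)-W(v)|\big/W(\mathrm{root})=O(Le^{-2L}).
$$
Finally, place the atoms at the corners and draw the labels independently, with probabilities proportional to $w_a\varphi_i(\theta_a)$. Step 1 and (5) give (c). $\square$

### Proof of Theorem 2

In 3-Partition we are given $3m$ integers in $(D/4,D/2)$ with sum $mD$, and asked whether they split into triples of sum $D$. This is NP-complete even when $D$ is polynomially bounded (Garey and Johnson, 1979). Append $m$ copies of $-D$ to obtain a vector $\mathbf a$ of length $n=4m$. The answer is yes exactly when $\mathbf a$ has a partition into $m$ blocks of sum zero.

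Let $\mathbf x=u\mathbf a$ with $0<u\le1/D$, and put $t=u^2$. By (2) with $\tau=1$, $\sum_{\mathcal C}\mathrm{wt}(\mathcal C)$ is a polynomial in $M$ whose coefficient of $M^m$ is
$$
f(t)=\sum_{|\mathcal C|=m}c_{\mathcal C}\,e^{tE_{\mathcal C}},\qquad c_{\mathcal C}=\prod_B\frac{(b-1)!}{\sqrt{1+b}},\qquad E_{\mathcal C}=\sum_B\frac{(\sum_{i\in B}a_i)^2}{2(1+b)}.
$$
We have $c_{\mathcal C}\ge2^{-n}$ and $\sum c_{\mathcal C}\le n!$. Each $E_{\mathcal C}$ is zero or lies in $[1/(2n+2),nD^2]$. For a suitable $T=O(n^2\log n)$, it follows that $f(-T)\ge2^{-n}$ if the answer is yes, and $f(-T)\le2^{-n-2}$ otherwise.

Suppose that the stated algorithm exists. Interpolation at $n+1$ equally spaced values of $M\in[1,2]$ gives $f(u^2)$ to any polynomial number of digits. Now interpolate $f$ at the nodes $\{j/(JD)\}^2$, $j=1,\ldots,J$, and evaluate the interpolant at $-T$. The remainder is at most
$$
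n!\,e^n\{nD^2(T+1)\}^J/J!,
$$
which is below $2^{-n-3}$ for some polynomially bounded $J$. Both interpolations amplify errors by at most the exponential of a polynomial. We can therefore decide 3-Partition in polynomial time. $\square$

### Proof of Theorem 3

Put $\beta=1/2$ under Prior I and $\beta=\tau^2/\{2(1+\tau^2)\}$ under Prior II. For data in $[0,a]$ with $a^2=O(\log n)$, (2) gives
$$
n^{-O(1)}\exp(\beta S_B^2/b)\le m_B\le\exp(\beta S_B^2/b).\tag{10}
$$
We also use $\sum_{\mathcal P}c(\mathcal P)=(M)_k\le k!\,n^{O(1)}$ for $k\le n$. Here the sum is over all partitions of $k$ objects, and $c(\mathcal P)=\prod_{B\in\mathcal P}M(b-1)!$.

**The image.** Given $N\ge2$ terminals in $\{0,\ldots,W\}^2$, it is NP-hard to find the length $l^*$ of a shortest rectilinear tree joining them, even when $W$ is polynomially bounded (Garey and Johnson, 1977, 1979). Some shortest tree lies on the integer grid in this square (Hanan, 1966). We may assume that $W\ge N$ is large, so that $l^*$ is an integer not exceeding $2W^2$.

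Let $n=W^D$, where $D$ is a sufficiently large absolute constant divisible by 6, and let $G=W^{12}$. Place the lattice square $[0,WG]^2$ in the middle of the image, in one coordinate plane if $d=3$. Around $G$ times each terminal, put a square *island* of side $q=2W^9+1$. The other pixels of $[0,WG]^2$ that have a coordinate divisible by $G$ form the *channels*.

Set $x_i=a$ on the islands, $x_i=a/2$ on the channels and $x_i=0$ elsewhere, where $\beta a^2=2\log n$. At most $W^{20}$ pixels are nonzero. Rounding $a$ to within $n^{-2}$ changes every log-weight by $o(1)$, and we ignore this. Write
$$
s=q^2,\qquad T=Ns,\qquad l_0=Gl^*\le2W^{14},\qquad Z_0=n!\,n^T\,T! .
$$

Suppose that a block has $h$ island pixels, $j$ channel pixels and $z$ zero pixels, and put $e_B=n^{-b}\exp(\beta S_B^2/b)$. Direct calculation gives the identity below, and the Cauchy–Schwarz inequality gives the bound:
$$
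e_B=n^{\,h-j-3z+2(j/2+z)^2/b},\qquad e_B\le n^{\,h-j/2-z}.\tag{11}
$$

**A lower bound.** Let $Z$ now denote the sum of (1) over connected configurations. Take one block consisting of the islands and a shortest tree, scaled by $G$. It has $j\le l_0$ channel pixels and no zero pixels. Its complement is connected because the tree has no cycle, and we take the complement as the second block. Since $(n-b-1)!\,n^b\ge(n-1)!$ and $(T+j-1)!\ge(T-1)!\,T^j$, (10) and (11) give
$$
Z\ge n^{-O(1)}Z_0\,(T/n)^{l_0}.\tag{12}
$$

**Reduction to small blocks.** Call a block *special* if it contains a nonzero pixel and has at most $W^{41}$ pixels. Being connected, all special blocks lie in a fixed set of at most $V=W^{124}$ pixels. The other blocks together satisfy $\sum\beta S_B^2/b\le2(\log n)/W\le1$.

Suppose that the family $\mathcal F$ of special blocks covers $u\le V$ pixels. Sum over all partitions of the remaining pixels, connected or not, and use $(n-u)!=O(n!\,n^{-u})$. The configurations with this family have total weight at most
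$$
n^{O(1)}\,n!\;c(\mathcal F)\prod_{B\in\mathcal F}e_B.\tag{13}
$$

Let $\mathcal P$ be the partition that $\mathcal F$ induces on the $T$ island pixels, with uncovered island pixels taken as singletons. Call a pixel *extra* if it is an uncovered island pixel or a covered non-island pixel, and let $t$ be the number of extra pixels.

The family $\mathcal F$ arises from $\mathcal P$ by $t$ operations, each deleting a singleton or inserting a pixel. Each operation has at most $2V^2$ choices and multiplies $c(\cdot)$ by at most $V$. By (11), $\prod e_B\le n^{T-t/2}$. For $D$ large, the configurations with given $\mathcal P$ and $t$ therefore have total weight at most
$$
n^{O(1)}\,n!\,n^T\,c(\mathcal P)\,n^{-t/3}.\tag{14}
$$

**Three negligible cases.** Put $t_0=4l_0+G=O(W^{14})$ and $\rho=1/\{8e^2\max(M,1)\}$.

(i) Suppose that $t>t_0$. By (14), these configurations have total weight at most $n^{O(1)}Z_0n^{-t_0/3}$.

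(ii) Suppose that some block of $\mathcal P$ has at least $\rho T$ pixels and misses an island. The sum of $c(\mathcal P)$ over all such partitions is at most
$$
N\sum_{b\ge\rho T}\binom{T-s}{b}M(b-1)!\,(M)_{T-b}\le n^{O(1)}\,T!\,(1-s/T)^{\rho T}\le n^{O(1)}\,T!\,e^{-\rho s}.
$$

(iii) Suppose that $t\le t_0$ and all blocks of $\mathcal P$ have fewer than $\rho T$ pixels. Then $c(\mathcal P)\le\{T/(8e^2)\}^T$. The family $\mathcal F$ is determined by its extra pixels and by which adjacent covered pixels share a block. There are at most $3(T+t_0)$ such adjacent pairs, so at most $(V+1)^{t_0}8^{T+t_0}$ partitions $\mathcal P$ occur. The sum of their $c(\mathcal P)$ is at most $V^{O(t_0)}\,T!\,e^{-T}$.

We have $s\ge W^{18}$, whereas $t_0\log n=O(W^{14}\log W)$. Comparing (14) with (12) shows that these three cases together have posterior probability at most $n^{-G/4}$.

**The remaining case.** Now $t\le t_0$, and some special block $B^*$ has at least $\rho T$ island pixels and meets every island. Let it have $j$ channel pixels and $z$ zero pixels, and put $t'=t-j\ge z$. We first show that
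$$
j+z\ge l_0-3Nq.\tag{15}
$$
Contract each island to a vertex, take a spanning tree of the contracted $B^*$, and prune it until all its leaves are islands. It has at most $j+z+N$ edges, and the degrees of the island vertices sum to at most $2N$. Joining the corresponding entry points to the island centers adds length at most $2Nq$. After projection onto the plane, we have a rectilinear network joining the scaled terminals. This proves (15).

Next we count the possible channel parts of $B^*$. The channels consist of $O(W^2)$ straight segments, each crossing being counted as a segment of its own. Since $B^*$ is connected, each maximal run of its pixels within a segment contains an end of the segment or is adjacent to one of its zero pixels. There are thus at most $O(W^2)+6z$ runs, and $V^{O(W^2+z)}$ possible channel parts.

To build $\mathcal F$ from $\mathcal P$, select the block that will become $B^*$ and insert its channel pixels first. This multiplies $c(\cdot)$ by at most
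$$
(T+t_0)^j\le T^je^{t_0^2/T}=T^je^{O(W^{10})}.
$$
Count the other $t'$ operations as before. Use the identity in (11) for $B^*$, where $2(j/2+z)^2/b=O(W^{10})$, and the inequality for the other blocks. This gives
$$
\prod_{B\in\mathcal F}e_B\le n^{\,T-(j+z)-t'/2+O(W^{10})}.
$$
Each of the $t'$ operations accounts for a factor of at most $V^{C_0}$, where $C_0$ is an absolute constant. Choose $D$ so that $V^{C_0}\le n^{1/6}$. By (13), the configurations with given $(j,z,t')$ have total weight at most
$$
n^{O(W^{10})}\,Z_0\,(T/n)^{j+z}\,n^{-t'/3}.\tag{16}
$$

**Conclusion.** Since $Nq=O(W^{10})$, (12), (15) and (16) imply
$$
\log Z=\log Z_0-Gl^*\log(n/T)+O(W^{10}\log n).\tag{17}
$$
They also imply that, with posterior probability $1-o(1/n)$,
$$
j=Gl^*+O(W^{11}),\qquad t'=O(W^{11}).\tag{18}
$$
Take $c=3/D$, so that $n^c=W^3$.

The normalizing constant of the restricted prior lies between $M(n-1)!$ and $(M)_n$, and so is known within a factor $n^{O(1)}$. By (17), the marginal likelihood within a factor $\exp(n^c)$ determines the integer $l^*$. This proves (a).

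For (b), sum the posterior means over the $O(W^{14})$ channel pixels, using the formulas of Section 2.2. Given any configuration, each mean lies in $[0,a]$. On the event (18), the mean on $B^*$ is $2\beta a\{1+O(W^{-4})\}$. The other special blocks contribute $O(aW^{11})$ in total, and the non-special blocks contribute $O(a)$. The sum is therefore
$$
2\beta a\{Gl^*+O(W^{11})\}.
$$
Errors of size $W^{-3}$ in the individual means do not change this expression. They still allow us to recover $l^*$.

For (c), count the non-island pixels in the special blocks of a sampled configuration, divide by $G$ and round. By (18), the result is $l^*$ with probability at least $2/3-o(1)$. $\square$

### Two lemmas

The proof of Theorem 1 used the following results. Lemma 1 keeps the notation of that proof.

**Lemma 1.** *There are constants $c,C>0$ with the following property. Given $u\in[1/(2n),3]^n$, one can compute in time $e^{O(L)}$ an integer $m\in[L,CL]$, a matrix $U\in[-1,1]^{n\times m}$, and rational polynomials $g_1,\ldots,g_m$ of degree at most $CL$, such that for $|\theta|\le R$ and all $i,l$,*
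$$
\Big|u_i\varphi_i(\theta)-\sum_{l=1}^mU_{il}g_l(\theta)\Big|\le e^{-31L},\qquad|g_l(\theta)|\le\omega(\theta)\exp(C\log^2L-cl^2/L),
$$
*where $\omega(\theta)=\max_iu_i\varphi_i(\theta)$.*

**Lemma 2.** *Let $z$ range over a rational box $\prod_{i=1}^D[p_i,q_i]$. For each $i$, let $\pi_i(z_i)=1$, or let $\pi_i(z_i)=1/z_i$ with $p_i>0$. Given positive integers $d_i$, define $\deg z^\alpha=\sum_i\alpha_i/d_i$. Let $P$ and $Q$ be rational polynomials with $\deg P\le1$ and $\deg Q\le E$, where $E\ge2D+1$, and let $|P|\le B$ on the box.*

*Suppose that the first $2r$ coordinates form $r$ pairs, and that permuting the pairs preserves the box, the $\pi_i$, the $d_i$ and $P$. Let $N$ be the number of monomials of degree at most $E$, up to these permutations. Then*
$$
\int Q\,e^P\prod_i\pi_i(z_i)\,dz
$$
*can be computed within $2^{-b}$ in time polynomial in $N$, $B$, $b$ and the length of the input.*

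*Proof of Lemma 1.* Let $V(i,\theta)=u_i\varphi_i(\theta)/\omega(\theta)\in(0,1]$. This is the kernel $e^{x_i\theta}$ with its rows and columns rescaled by positive factors. We first bound its $l\times l$ minors.

Sort the rows and columns by $x_i$ and $\theta$. We may assume that these values are distinct, so that the matrix is totally positive. Its determinant is then at most the product of the determinants of any partition of its diagonal into consecutive blocks (Gantmacher and Krein, 2002). In particular, each such determinant is at most one.

For increasing sequences of length $q$, the formula of Harish-Chandra (1957) states that
$$
\det(e^{x_i\theta_j})=\frac{\prod_{i<j}(x_j-x_i)(\theta_j-\theta_i)}{\prod_{j=1}^{q-1}j!}\int\exp\Big\{\sum_{i,j}x_i\theta_j|O_{ij}|^2\Big\}dO,
$$
where $dO$ is the Haar probability measure on unitary matrices. The matrix $(|O_{ij}|^2)$ is doubly stochastic, so the integral is at most $\exp(\sum_ix_i\theta_i)$. Also $j!\ge q^je^{-q}$. Thus a diagonal block of $V$ of size $q$, in which $x$ and $\theta$ have ranges of lengths $X$ and $Y$, has determinant at most
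$$
(e^2XY/q)^{q(q-1)/2}.
$$

Take $q=\min\{l,\lfloor l^2/(64e^3R^2)\rfloor\}$. If $q\ge1$, form $J=\lfloor l/q\rfloor\ge l/(2q)$ consecutive blocks of size $q$, with a remainder. The values $X+Y$ sum to at most $4R$, so at least $J/2$ blocks have $X+Y\le8R/J$. These blocks have $e^2XY/q\le1/e$. The minor is therefore at most $\exp\{-l(q-1)/8\}$. For all $l$, including those with $q=0$, we conclude that
$$
|\text{minor}|^{1/l}\le\exp\{1-c'\min(l,l^2/L)\}\tag{19}
$$
for an absolute constant $c'>0$.

Restrict $V$ to a grid of spacing $e^{-C'L}$, with $C'$ to be chosen, and round its entries to within $e^{-L^3}$. For minors of order $O(L)$, rounding changes the bound (19) by at most a constant factor. Apply Gaussian elimination with complete pivoting to the rounded matrix $\tilde V$, and let $p_1,p_2,\ldots$ be the absolute pivots. If elimination stops early, pad with zeros.

The product $p_1\cdots p_l$ is the absolute value of a minor. We pass to $p_l$ by the argument of Wilkinson (1961). Let $v_j$ be the average of $\log p_j,\ldots,\log p_l$. Hadamard's inequality for the Schur complement at step $j$ gives $v_j\le\log p_j+\frac12\log l$. Since $v_{j+1}-v_j=(v_j-\log p_j)/(l-j)$, we obtain
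$$
\log p_l=v_l\le v_1+\tfrac12(1+\log l)\log l .
$$
By (19), there is $m\in[L,O(L)]$, not depending on $C'$, such that $p_{m+1}\le e^{-32L}$ and $p_l\le\exp\{O(\log^2L)-cl^2/L\}$ for $l\le m$.

After $m$ steps, $\tilde V_{i\theta}$ differs from $\sum_lU_{il}E_l(\theta)$ by at most $p_{m+1}$. Here $|U_{il}|\le1$, and the pivot rows satisfy $|E_l|\le p_l$. By induction, $E_l=\sum_ic_{li}\tilde V_{i\cdot}$ with $\sum_i|c_{li}|\le2^{l-1}$.

Let $\tilde\varphi_i$ be a polynomial of degree $O(L)$ approximating $\varphi_i$ with relative error $e^{-C'L}$, and put $g_l=\sum_ic_{li}u_i\tilde\varphi_i$. If $\theta'$ is the grid point nearest to $\theta$, then
$$
g_l(\theta)/\omega(\theta)=E_l(\theta')+O(2^m\sqrt L\,e^{-C'L}).
$$
Both assertions follow for $C'$ large enough, since $\omega\le2$. $\square$

*Proof of Lemma 2.* Throughout, "polynomial" refers to the quantities in the statement. Note that $N\ge E\max_id_i$. For rational $\eta>0$, define
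$$
I_j(g)=\frac1{j!}\int g\,P^j\prod_i\pi_i(z_i)\,e^{-\eta z_i^{d_i}}\,dz .
$$
We can choose $\eta$ of polynomial bit length and a polynomially bounded $J$ such that $\eta|z_i|^{d_i}\le1$ on the box and $\sum_{j\le J}I_j(Q)$ is within $2^{-b-1}$ of the required integral.

We compute the table of $I_j(z^\alpha)$ for $j\le J$ and $\deg z^\alpha\le E$. These values are unchanged by permuting the pairs. Storing sorted exponents therefore leaves $(J+1)N$ entries. Those with $j=0$ are products of one-dimensional integrals, which the exponential series gives to any polynomial precision.

Let $j\ge1$. If $\alpha_i\le d_i+1$ for all $i$, then $\deg z^\alpha\le2D$, and we use
$$
I_j(z^\alpha)=I_{j-1}(Pz^\alpha)/j.
$$
The monomials on the right have degree at most $2D+1\le E$.

Otherwise, choose $i$ with $\alpha_i\ge d_i+2$. Put $g=z^\alpha/z_i^{d_i+2}$ and $A_i=z_i(z_i-p_i)(z_i-q_i)$. Since $A_i$ vanishes at both endpoints, integration by parts in $z_i$ gives
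$$
\eta d_i\,I_j\big(A_iz_i^{d_i-1}g\big)=I_j\Big(\partial_i(A_ig)+\frac{\pi_i'}{\pi_i}A_ig\Big)+I_{j-1}(A_ig\,\partial_iP).
$$
The polynomial on the left is $z^\alpha$ plus multiples of proper divisors of $z^\alpha$. The first argument on the right is a polynomial containing only proper divisors of $z^\alpha$. The last argument has degree at most
$$
\deg g+\frac3{d_i}+1-\frac1{d_i}=\deg z^\alpha .
$$
Order the table first by $j$ and then by degree. We have shown that each entry with $j\ge1$ is an explicit linear combination of earlier entries.

The coefficients in these combinations have polynomial bit length, and the table has polynomial size. Rounding errors are therefore amplified by at most the exponential of a polynomial, and polynomially many working digits suffice. $\square$
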